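# Exact Error Exponents of Two-Sample Tests with Unbounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample test based on the maximum mean discrepancy is known to attain the optimal type-II error exponent $D^*$ for bounded continuous characteristic kernels on a locally compact Polish space. This excludes the energy test, whose kernel is unbounded and whose threshold is obtained by permutation. We show that the permutation test attains $D^*$ on any measurable space, for bounded or unbounded kernels, whenever $\sqrt{k(x,x)}$ has all exponential moments. When only some of these moments exist, we find the exact exponent for a class of kernels that includes the distance kernels. It is a penalized version of $D^*$ and can be strictly smaller. For the energy test on $\mathbb R^d$ with equal sample sizes, we obtain the exponent for every pair of distributions, with no moment assumption. A single tail index $\chi$ decides its behavior: the test is exponentially consistent if and only if $\chi>0$, and optimal if and only if the kernel norm of the log-likelihood ratio is at most $\chi$. We also prove that a characteristic kernel is optimal against all alternatives exactly when it is bounded.

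## 1 Introduction

In the two-sample problem one observes $n$ independent draws from $P$ and $m$ from $Q$, and must decide whether $P=Q$. Two widely used statistics are the maximum mean discrepancy (MMD) [4] and the energy distance [1, 15]. The energy distance is itself a squared MMD, for an unbounded kernel [13].

Tests of a fixed level can be compared through the exponential rate at which their type-II error probability vanishes, a criterion that goes back to Hodges and Lehmann (see [12]). Zhu, Chen and Chen [17] showed that, if $n/(n+m)\to c\in(0,1)$, no test has a rate larger than
$$D^*=\inf_R\; cD(R\|P)+(1-c)D(R\|Q),$$
where $D$ is the Kullback–Leibler divergence (KLD). Their main theorem [17, Theorem 3], also in [18], states that the MMD test attains $D^*$ for bounded continuous characteristic kernels on locally compact Polish spaces. Its proof invokes a metrization theorem that was later found to need further hypotheses on non-compact spaces [14]. More recent work treats finite alphabets, where a strong converse [5] and second-order terms [6] are known. To our knowledge, the exponent of the permutation test with an unbounded kernel has not been determined, even for the energy test on the line.

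The difficulty lies in the threshold. The distribution-free threshold of [17] requires a bound on the kernel. A permutation threshold does not, but it is random, and a few extreme observations can raise it enough to hide the difference between the samples. Kim, Balakrishnan and Wasserman [7] showed that a contamination depending on the sample size can make the energy test powerless. For a fixed pair $(P,Q)$, extreme observations are rare events, and their cost must be weighed against $D^*$. A related effect is known for Sanov's theorem, whose rate function gains an extra term when the test functions have only some exponential moments [10].

Our first aim is to find the exponent without boundedness, continuity or a topology. We prove that it equals $D^*$ under light tails (Theorem 1). For kernels of distance type with some exponential moment, it equals
$$\inf_{R,S}\; cD(R\|P)+(1-c)D(S\|Q)+\kappa\, d_k(R,S),$$
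where $d_k$ is the MMD and $\kappa$ is the price of hiding one unit of MMD behind finitely many extreme observations (Theorem 2). The exponent of [17] is the case $\kappa=\infty$.

Our second aim is to decide exactly when the test is optimal. We characterize the kernels that are optimal against all alternatives (Theorem 3). For the balanced energy test, we characterize the alternatives against which it is optimal, and those against which it is exponentially consistent (Theorem 4).

Section 2 describes the test and Section 3 gives the general results. Section 4 treats the energy test, Section 5 works out examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Kernels, the permutation test, and the optimal exponent

**Maximum mean discrepancy.** Let $\mathcal X$ be a measurable space and $k$ a kernel with reproducing kernel Hilbert space $\mathcal H$. Write
$$\phi(x)=k(x,\cdot),\qquad \sigma(x)=\|\phi(x)\|=\sqrt{k(x,x)},\qquad \mathcal X_L=\{\sigma\le L\},\qquad Rf=\textstyle\int f\,dR .$$
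Let $\mathcal P_k$ be the set of probability measures $R$ with $R\sigma<\infty$. On $\mathcal P_k$, define $\mu_R=\int\phi\,dR$ and $d_k(R,S)=\|\mu_R-\mu_S\|$. The following is assumed throughout.

**(B1)** The kernel $k$ is measurable, $\mathcal H$ is separable, and $k$ is characteristic, meaning that $R\mapsto\mu_R$ is injective on $\mathcal P_k$.

A continuous kernel on a separable space has separable $\mathcal H$, so the hypotheses of [17] imply B1.

**The permutation test.** Let $N=n+m$ run through an increasing sequence of integers with bounded gaps, with $n/N\to c\in(0,1)$. Put $\bar c=1-c$ and $c_*=\min(c,\bar c)$. Pool the samples as $(z_1,\dots,z_N)=(x_1,\dots,x_n,y_1,\dots,y_m)$. Let $w_i=1/n$ for $i\le n$ and $w_i=-1/m$ otherwise. For large $N$ we have $|w_i|\le W/N$, where $W=2/c_*$. For a set of indices $A$ and a uniform random permutation $\pi$, let
$$\Delta_A=\sum_{i\in A}w_i\phi(z_i),\qquad \Delta^\pi_A=\sum_{i\in A}w_{\pi(i)}\phi(z_i).$$
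We omit $A$ when it contains all indices, so $\|\Delta\|$ is the MMD between the two empirical measures. The test accepts the hypothesis $P=Q$ when
$$\mathbf P_\pi\big(\|\Delta^\pi\|\ge\|\Delta\|\big)>\alpha ,\tag{1}$$
where $0<\alpha<1$. It has level $\alpha$ for all sample sizes and all null distributions [9, Chapter 15].

Since $\mathbf E\,w_{\pi(i)}^2=1/(nm)$ and $\mathbf E\,w_{\pi(i)}w_{\pi(j)}=-1/(nm(N-1))$ for $i\ne j$,
$$\mathbf E_\pi\|\Delta_A^\pi\|^2=\frac{N\sum_{A}\sigma(z_i)^2-\|\sum_A\phi(z_i)\|^2}{nm(N-1)}\le\frac2{nm}\sum_{i\in A}\sigma(z_i)^2.\tag{2}$$
Controlling permutation thresholds through such moments is a standard method; see [8].

From now on $P\neq Q$. Let $\beta_{n,m}$ be the probability of acceptance. As in [17], the type-II error exponent is
$$\mathcal E=\liminf_{N\to\infty}-\frac1N\log\beta_{n,m}.$$
Logarithms are natural. The test is exponentially consistent if $\mathcal E>0$.

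**The optimal exponent.** Put $I(R,S)=cD(R\|P)+\bar cD(S\|Q)$. If $p,q$ are densities of $P,Q$ with respect to a common measure, then by [16, Theorem 30],
$$D^*=\inf_R I(R,R)=-\log\int p^cq^{\bar c}\ \in(0,\infty].\tag{3}$$
We will use the usual change of measure, as in [17, Theorem 5].

**Lemma 1.** *If $I(R,S)<\infty$ and the events $E_N$ satisfy $\liminf (R^n\otimes S^m)(E_N)>0$, then $(P^n\otimes Q^m)(E_N)\ge e^{-NI(R,S)-o(N)}$.*

*Proof.* Fix $\epsilon>0$. By the law of large numbers, the log-density of $R^n\otimes S^m$ with respect to $P^n\otimes Q^m$ is at most $N(I(R,S)+\epsilon)$ on an event whose $R^n\otimes S^m$-probability tends to one. Integrate over its intersection with $E_N$. ∎

Taking $R=S$ and letting $E_N$ be the acceptance region shows that every level $\alpha$ test satisfies
$$\limsup_{N\to\infty}-\frac1N\log\beta_{n,m}\le D^*.\tag{4}$$

## 3 Main results

We first study the function that will describe the exponent. Its dual form lets us use Chernoff bounds in place of Sanov's theorem, which is why no topology is needed.

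### 3.1 A penalized exponent

For a measurable function $f$ and $\theta\in[0,\infty]$, define
$$\Lambda(f)=-c\log Pe^{-f/c}-\bar c\log Qe^{f/\bar c},\qquad F(\theta)=\sup_{f\in\mathcal H,\ \|f\|\le\theta}\Lambda(f).$$
The functional $\Lambda$ is concave, takes values in $[-\infty,\infty)$, and vanishes at $0$.

Let $\|\log\frac{dP}{dQ}\|_k$ be the least norm of a function $g\in\mathcal H$ such that $\log\frac{dP}{dQ}-g$ is almost surely constant. These functions form a closed affine set, so the minimum exists if the set is nonempty. We give it the value $\infty$ if the set is empty or if $P,Q$ are not mutually absolutely continuous. Finally, let
$$\lambda=\sup\{\theta\ge0:\ Pe^{\theta\sigma}+Qe^{\theta\sigma}<\infty\}.$$

**Lemma 2.**

*(i) For $\theta<\infty$, the supremum defining $F(\theta)$ is attained, and*
$$F(\theta)=\inf_{R,S\in\mathcal P_k}\big\{I(R,S)+\theta\,d_k(R,S)\big\}.$$
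*The infimum is unchanged if $R$ and $S$ must be carried by $\mathcal X_L$ for some $L<\infty$.*

*(ii) We have $F(\theta)\le D^*$. For $\theta<\infty$, equality holds if and only if $c\bar c\,\|\log\frac{dP}{dQ}\|_k\le\theta$.*

*(iii) We have $F(\infty)=D^*$ if $\lambda>0$ and $(P+Q)e^{|f|}<\infty$ for all $f\in\mathcal H$. The same holds if the bounded functions in $\mathcal H$ separate all probability measures.*

The proof is in Appendix A.

### 3.2 Exact exponent of the permutation test

Light tails suffice for optimality, whatever the kernel.

**Theorem 1.** *Assume B1 and $\lambda=\infty$. Then the test (1) satisfies*
$$\lim_{N\to\infty}-\frac1N\log\beta_{n,m}=D^*.$$
*So does every level $\alpha$ test that accepts when $\|\Delta\|\le\gamma_N$, with deterministic $\gamma_N\to0$.*

*Proof.* Fix $f\in\mathcal H$ and $0<L<\infty$, and let $B=\{i:\sigma(z_i)>L\}$. By (2) and Markov's inequality,
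$$\|\Delta^\pi_{B^c}\|\le\epsilon_N:=L\sqrt{2N/(nm\alpha)}$$
with probability at least $1-\alpha$. If the test accepts, some permutation satisfies both this bound and $\|\Delta^\pi\|\ge\|\Delta\|$. Hence
$$\|\Delta\|\le\epsilon_N+\frac WN\sum_{i\in B}\sigma(z_i).$$
For a deterministic threshold, the same inequality holds with $\epsilon_N=\gamma_N$.

Put $h=W\|f\|\,\sigma 1_{\{\sigma>L\}}$. Acceptance implies $N\epsilon_N\|f\|+\sum_i h(z_i)-N\langle f,\Delta\rangle\ge0$, so
$$\beta_{n,m}\le e^{N\epsilon_N\|f\|}\big(Pe^{h-Nf/n}\big)^n\big(Qe^{h+Nf/m}\big)^m .$$
Let $N\to\infty$ and then $L\to\infty$. Dominated convergence applies because $\lambda=\infty$, and gives $\mathcal E\ge\Lambda(f)$. By Lemma 2(iii), $\mathcal E\ge D^*$. The reverse bound is (4). ∎

Bounded kernels have $\lambda=\infty$, so Theorem 1 contains [17, Theorem 3].

For $\lambda<\infty$ we ask that features of very different lengths be nearly orthogonal. Write $\tilde\sigma=1+\sigma$, and let the supremum of an empty set be $0$.

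**(B2)** As $\delta\to0$,
$$\omega(\delta):=\sup\Big\{\frac{|k(x,y)|}{\tilde\sigma(x)\tilde\sigma(y)}:\ \tilde\sigma(x)\le\delta\tilde\sigma(y)\Big\}\to0 .$$

Every bounded kernel satisfies B2. So does every distance kernel $k(x,y)=\frac12(\rho(x,o)+\rho(y,o)-\rho(x,y))$, where $\rho$ is a metric of negative type and $o$ is a base point [11, 13]. Indeed, the triangle inequality gives $0\le k(x,y)\le\sigma(x)^2$, so $\omega(\delta)\le\delta$.

We now define the price of hiding a signal. Let $\xi_1,\xi_2,\dots$ be i.i.d., equal to $1/c$ with probability $c$ and to $-1/\bar c$ otherwise. Consider a *cluster* $u=(u_1,\dots,u_{r+s})$ whose first $r$ points belong to the first sample and whose last $s$ points belong to the second. Set
$$G(u,\xi)=\Big\|\sum_i\xi_i\phi(u_i)\Big\|^2-\Big\|\frac1c\sum_{i\le r}\phi(u_i)-\frac1{\bar c}\sum_{i>r}\phi(u_i)\Big\|^2,$$
$$M(u)=\sup\{t\ge0:\ \mathbf P_\xi(G(u,\xi)\ge t^2)>\alpha\}.$$
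Informally, this cluster can hide an MMD of size $M(u)/N$ among the remaining observations. The *masking index* is
$$\kappa=\sup\big\{\theta\ge0:\ \mathbf E_{u\sim P^r\otimes Q^s}\,e^{\theta M(u)}<\infty\text{ for all }r,s\ge0\big\}.$$
Since $M(u)\le\sum_i\sigma(u_i)/c_*$, we always have
$$\kappa\ge c_*\lambda.\tag{5}$$

Call $\alpha$ *regular* if it is not the probability of any event determined by finitely many of the $\xi_i$. This rules out ties and excludes only countably many levels. For $c=1/2$ the excluded levels are the dyadic rationals, so $0.05$ and $0.01$ are regular.

**Theorem 2.** *Assume B1, B2 and $\lambda>0$, and let $\alpha$ be regular. Then the test (1) has exponent*
$$\mathcal E=F(\kappa).$$
*It is optimal if and only if $c\bar c\,\|\log\frac{dP}{dQ}\|_k\le\kappa$, where both sides take values in $[0,\infty]$.*

*Proof outline.* To bound the error probability from below, we plant a cluster and move the remaining observations to a pair $(R,S)$. To bound it from above, we find a range of feature lengths that carries almost no weight. The points above this range form a cluster of bounded size. The points below it barely affect the threshold, and by B2 they cannot cancel the cluster in the observed statistic. A Chernoff bound then applies. Appendix B gives the full proof.

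### 3.3 Kernels that are optimal against all alternatives

The moment condition of Theorem 1 cannot be replaced by any fixed exponential moment, for any unbounded kernel.

**Theorem 3.** *Assume B1. The test (1) attains $D^*$ for all $P\ne Q$ if and only if $k$ is bounded. If $k$ is unbounded, then:*

*(a) for every $\lambda_0\in[0,\infty)$ and $\epsilon>0$, some pair has $\lambda=\lambda_0$, $D^*<\infty$ and $\mathcal E\le\epsilon D^*$;*

*(b) some pair, under which $\sigma$ has finite moments of all orders, has $\mathcal E=0$;*

*(c) the test (1) with the kernel $\tilde k(x,y)=(1+k(x,y))/(\tilde\sigma(x)\tilde\sigma(y))$ attains $D^*$ for all $P\neq Q$.*

The proof is in Appendix C. Reweighting a kernel to make it bounded, as in (c), is a familiar device; see for example [2].

### 3.4 Discussions

**Kernel choice.** Among bounded characteristic kernels, the choice affects only the sub-exponential factor, as observed in [17]. In Theorem 2 with $\kappa<\infty$, it affects the exponent itself. The test then has the exponent of the best linear statistic $\langle f,\Delta\rangle$ in the Chernoff bound, subject to $\|f\|\le\kappa$. The unconstrained optimum is $f=c\bar c\log\frac{dP}{dQ}$.

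**Scope.** Our results concern the full permutation distribution, and we make no claim for Monte Carlo approximations of it. The index $\kappa$ is defined through finite clusters, and we do not have a closed form for it in general. The next section evaluates it in a case that suffices to settle the optimality of the energy test.

## 4 Application to the energy test

Let $\mathcal X=\mathbb R^d$ and
$$k(x,y)=\tfrac12\big(|x|+|y|-|x-y|\big),\qquad\text{so that }\sigma(x)=|x|^{1/2}.$$
Then $2\|\Delta\|^2$ is the empirical energy distance [13], and (1) is the permutation energy test of [15]. For this test we can remove the assumption $\lambda>0$. Define
$$\chi=\sup\Big\{\theta\ge0:\ \mathbf E_{(x,y)\sim P\otimes Q}\,e^{\theta\sqrt{k(x,y)}}<\infty\Big\}\in[0,\infty].$$

**Theorem 4.** *Let $n=m$ and $0<\alpha<1/2$, and let $P\ne Q$ be arbitrary Borel probability measures on $\mathbb R^d$. If $\alpha$ is regular, the energy test has exponent $\mathcal E=F(\kappa)$. Whether or not $\alpha$ is regular:*

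*(a) $\mathcal E>0$ if and only if $\chi>0$;*

*(b) $\mathcal E=D^*$ if and only if $\|\log\frac{dP}{dQ}\|_k\le\chi$, which always holds when $\chi=\infty$;*

*(c) if $P,Q$ are mutually absolutely continuous and $\log\frac{dP}{dQ}(z)=o(|z|^{1/2})$ as $|z|\to\infty$, then $\chi=2\lambda$ and $\mathcal E=F(\lambda/2)$. For $\lambda<\infty$ this reads*
$$\mathcal E=\frac12\inf_{R,S\in\mathcal P_k}\big\{D(R\|P)+D(S\|Q)+\lambda\,d_k(R,S)\big\}.$$

*Proof outline.* Heavy tails may now produce many extreme points. We write the statistic as an integral over half-spaces and show that extreme points help the test unless both samples have them in the same region. When $\chi>0$, this gives a bound on the ordered norms of any accepted sample, outside an event of negligible probability. That bound replaces the moment assumption in Theorem 2. Appendix D gives the full proof.

## 5 Examples

We evaluate Theorem 4 in three settings.

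**One light tail is enough.** Since $k(x,y)\le|y|$, we have $\chi=\infty$ whenever $Q$ is Gaussian or has exponential tails. The energy test is then optimal for every $P$, including distributions without a mean.

**Two heavy tails destroy exponential consistency.** On the line, for $t>0$,
$$(P\otimes Q)(k>t)=P(x>t)\,Q(y>t)+P(x<-t)\,Q(y<-t).$$
Any two distinct Student or log-normal distributions therefore have $\chi=0$. The energy test has exponent zero for such a pair, while the Gaussian-kernel test has exponent $D^*>0$.

**A transition within a location family.** Let $g(x)=(1+x^2)^{1/4}$. Let $P$ have density proportional to $e^{-ag(x)}$ with $a>0$, and let $Q$ be its shift by $b\ne0$. Here $\chi=2a$. On the line, $k$ is the two-sided Brownian covariance, so $\mathcal H$ consists of the absolutely continuous $f$ with $f(0)=0$ and $\|f\|^2=\int f'^2<\infty$. The test is always exponentially consistent, and it is optimal exactly when
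$$\int\big(g'(x-b)-g'(x)\big)^2dx\le4 .$$
The integral is at most $b^2\int g''^2$, so small shifts are detected optimally. Since $g'$ vanishes at infinity and is not square integrable, Fatou's lemma shows that the integral diverges as $|b|\to\infty$. Large shifts therefore have $0<\mathcal E<D^*$.

## 6 Conclusion

The optimality of the kernel two-sample test requires neither a topology nor a bounded kernel, provided the feature norm has all exponential moments. Beyond that range, extreme observations can inflate the permutation threshold, and for distance kernels the exponent becomes $F(\kappa)$. For the balanced energy test, this yields necessary and sufficient conditions for exponential consistency and for optimality over all pairs of distributions. The exact exponent for kernels that violate B2, and for unbalanced samples with $\lambda=0$, remains open.

# Appendix

## A Proof of Lemma 2

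We use the Donsker–Varadhan inequality [3]: $Rg\le D(R\|P)+\log Pe^g$ whenever $g$ is nonnegative or $R$-integrable.

**(i)** Let $R,S\in\mathcal P_k$ and $\|f\|\le\theta$. Applying the inequality to $-f/c$ and $f/\bar c$ gives
$$\Lambda(f)\le I(R,S)+Rf-Sf\le I(R,S)+\theta d_k(R,S).\tag{6}$$

For the converse, take $L$ large enough that $\mathcal X_L$ has positive mass under both $P$ and $Q$, and let
$$\Lambda_L(f)=-c\log\int_{\mathcal X_L}e^{-f/c}dP-\bar c\log\int_{\mathcal X_L}e^{f/\bar c}dQ .$$
This functional is concave and continuous on $\mathcal H$, hence weakly upper semicontinuous. It therefore has a maximizer $f_L$ on the weakly compact ball of radius $\theta$.

Let $R_L$ and $S_L$ be the probability measures proportional to $e^{-f_L/c}1_{\mathcal X_L}P$ and $e^{f_L/\bar c}1_{\mathcal X_L}Q$. The gradient of $\Lambda_L$ at $f_L$ is $\mu_{R_L}-\mu_{S_L}$. First-order optimality on the ball gives $\langle f_L,\mu_{R_L}-\mu_{S_L}\rangle=\theta d_k(R_L,S_L)$. Computing the two divergences, we get
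$$I(R_L,S_L)=\Lambda_L(f_L)-R_Lf_L+S_Lf_L=\Lambda_L(f_L)-\theta d_k(R_L,S_L).\tag{7}$$

As $L\to\infty$, $\Lambda_L$ decreases pointwise to $\Lambda$, and $\Lambda_L(f_L)$ decreases to some $a\ge0$. The sets $\{f:\|f\|\le\theta,\ \Lambda_L(f)\ge a\}$ are nonempty, nested and weakly compact. They have a common point $f$, and $\Lambda(f)\ge a$. Together with (6) and (7), this proves (i).

**(ii)** By Hölder's inequality and (3),
$$e^{-D^*}=\int\big(pe^{-f/c}\big)^c\big(qe^{f/\bar c}\big)^{\bar c}\le e^{-\Lambda(f)} .$$
Equality forces $pe^{-f/c}$ and $qe^{f/\bar c}$ to be proportional. This means that $P,Q$ are mutually absolutely continuous and that $\log(p/q)-f/(c\bar c)$ is almost surely constant. Conversely, in that case both functions are multiples of $p^cq^{\bar c}$, and equality holds. Since the supremum in (i) is attained, (ii) follows.

**(iii)** By (ii) we may assume $F(\infty)<\infty$. By (i), choose $R_j,S_j\in\mathcal P_k$ with
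$$I(R_j,S_j)+j\,d_k(R_j,S_j)\le F(\infty)+1/j .$$
The divergences are bounded, so the densities $dR_j/dP$ and $dS_j/dQ$ are uniformly integrable. By the Dunford–Pettis theorem, along a subsequence they converge weakly in $L^1$ to the densities of probability measures $R,S$. Lower semicontinuity of the KLD gives $I(R,S)\le F(\infty)$. By (3), it remains to show that $R=S$.

We have $R_jf-S_jf\to0$ for all $f\in\mathcal H$. Hence $Rf=Sf$ for all bounded $f\in\mathcal H$, which settles the second case.

In the first case, $\lambda>0$ and the Donsker–Varadhan inequality give $R,S\in\mathcal P_k$. Moreover, for $f\in\mathcal H$ and $a,t>0$,
$$R_j\big(|f|1_{\{|f|>a\}}\big)\le t^{-1}\Big(D(R_j\|P)+\log Pe^{t|f|1_{\{|f|>a\}}}\Big).$$
Letting $a\to\infty$ and then $t\to\infty$ shows that $f$ is uniformly integrable under the $R_j$. The same holds under the $S_j$. Thus $Rf=Sf$ for all $f\in\mathcal H$, and $R=S$ by B1. ∎

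## B Proof of Theorem 2

### B.1 Two lemmas

These lemmas use neither B2 nor $\lambda>0$, and they will be used again in Appendix D. For regular $\alpha$, let $\operatorname{gap}(l)>0$ be the distance from $\alpha$ to the finite set of probabilities of events determined by $\xi_1,\dots,\xi_l$. For a set of indices $B$, let $z_B$ be the corresponding cluster with its true labels.

Fix $l$ and $C$, and suppose that
$$|B|\le l,\qquad\text{and either }n=cN\text{ or }\sum_{i\in B}\sigma(z_i)\le CN.\tag{8}$$
The signs of $(w_{\pi(i)})_{i\in B}$ are at most $l$ draws without replacement. They can be coupled to agree with the signs of the $\xi_i$ with probability $1-o(1)$. On that event,
$$\|\Delta_B^\pi\|^2-\|\Delta_B\|^2=N^{-2}G(z_B,\xi)+o(1),\tag{9}$$
uniformly over data satisfying (8). Indeed, the error is zero if $n=cN$. Otherwise it tends to zero because $N/n\to1/c$, $N/m\to1/\bar c$, and $N^{-1}\sum_B\sigma(z_i)$ is bounded.

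**Lemma 3.** *Let $\alpha$ be regular and $\epsilon>0$. Suppose that the test accepts, that (8) holds, and that*
$$\mathbf P_\pi\big(\|\Delta^\pi\|^2\le\|\Delta^\pi_B\|^2+\epsilon\big)\ge1-\tfrac13\operatorname{gap}(l),\qquad 2|\langle\Delta_B,\Delta_{B^c}\rangle|\le\epsilon .$$
*Then $\|\Delta_{B^c}\|\le M(z_B)/N+\sqrt{3\epsilon}$, provided $N\ge N_0(l,C,\epsilon)$.*

*Proof.* With probability greater than $\alpha-\frac13\operatorname{gap}(l)$,
$$\|\Delta_B^\pi\|^2+\epsilon\ge\|\Delta\|^2\ge\|\Delta_B\|^2+\|\Delta_{B^c}\|^2-\epsilon .$$
By (9), for large $N$,
$$\mathbf P_\xi\big(N^{-2}G(z_B,\xi)\ge\|\Delta_{B^c}\|^2-3\epsilon\big)>\alpha-\tfrac23\operatorname{gap}(l).$$
By the definition of $\operatorname{gap}(l)$, this probability exceeds $\alpha$. Hence $M(z_B)^2/N^2\ge\|\Delta_{B^c}\|^2-3\epsilon$. ∎

**Lemma 4.** *Suppose that for all $K,\epsilon,L_0>0$ there are an integer $l$ and a finite set $\mathcal L\subset[L_0,\infty]$ with the following property. For large $N$, outside an event of probability at most $e^{-KN}$, acceptance implies*
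$$\Big\|\sum_{i\notin B}w_i\phi(z_i)1_{\mathcal X_L}(z_i)\Big\|\le\frac{M(z_B)}N+\epsilon\tag{10}$$
*for some $B$ with $|B|\le l$ and some $L\in\mathcal L$. The value $L=\infty$ is allowed only if $(P+Q)e^{|f|}<\infty$ for all $f\in\mathcal H$. Then $\mathcal E\ge F(\kappa)$.*

*Proof.* We may assume $\kappa>0$. Fix $f\in\mathcal H$ with $\|f\|<\kappa$. Inequality (10) implies
$$\|f\|M(z_B)+N\epsilon\|f\|-N\sum_{i\notin B}w_i(f1_{\mathcal X_L})(z_i)\ge0 .$$
For deterministic $B$ and $L$, Markov's inequality and independence bound the probability of this event by
$$e^{N\epsilon\|f\|}\;\mathbf E\,e^{\|f\|M(z_B)}\;e^{-N\Lambda(f1_{\mathcal X_L})+o(N)} .$$
The expectation is finite, and it depends only on how many points of $B$ come from each sample. There are polynomially many pairs $(B,L)$, so
$$\mathcal E\ge\min\Big\{K,\ \inf_{L\ge L_0}\Lambda(f1_{\mathcal X_L})-\epsilon\|f\|\Big\}.$$
Since $\Lambda(f1_{\mathcal X_L})\to\Lambda(f)$ as $L\to\infty$, we obtain $\mathcal E\ge\Lambda(f)$. Concavity gives $\Lambda(tf)\ge t\Lambda(f)$ for $0<t<1$, which extends the bound to $\|f\|=\kappa$. ∎

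### B.2 Lower bound on the exponent

Under B2, for every $f\in\mathcal H$ and $\epsilon>0$ there is a constant $C_{f,\epsilon}$ with
$$|f|\le\epsilon\sigma+C_{f,\epsilon}.\tag{11}$$
For $f=k(x,\cdot)$ this follows directly from B2. It extends to linear combinations, and then to all of $\mathcal H$ because $|f-g|\le\|f-g\|\sigma$. As $\lambda>0$, it follows that $(P+Q)e^{|f|}<\infty$ for all $f\in\mathcal H$.

Given $K$, a Chernoff bound provides $C$ such that $\sum_i\tilde\sigma(z_i)\le CN$ outside an event of probability $e^{-KN}$. Assume that this inequality holds and that the test accepts.

Fix $\epsilon\in(0,1)$ and let $J=\lceil C/\epsilon\rceil$. Starting from $\tau_1=1$, set $l_j=\lceil C/\tau_j\rceil$ and choose $\tau_{j+1}\in(0,\tau_j)$ so that
$$\omega(\tau_{j+1}/\tau_j)\le\epsilon,\qquad 2W^2C\tau_{j+1}/\epsilon^2\le\tfrac13\operatorname{gap}(l_j).$$
These numbers depend on neither $N$ nor the data. By the pigeonhole principle, for some $j\le J$ the set
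$$A=\{i:\tau_{j+1}N<\tilde\sigma(z_i)\le\tau_jN\}$$
satisfies $\sum_A\tilde\sigma(z_i)\le\epsilon N$. Let $B$ contain the indices above this range and $U$ those below it. Then $|B|\le l_j$, and
$$\|\Delta_A\|,\|\Delta_A^\pi\|\le W\epsilon,\qquad\|\Delta_B\|,\|\Delta_B^\pi\|\le WC .$$

By B2, $|\langle\Delta_B,\Delta_U\rangle|\le W^2C^2\epsilon$. Therefore $|\langle\Delta_B,\Delta_{B^c}\rangle|\le W^2(C+C^2)\epsilon$.

By (2), $\mathbf E_\pi\|\Delta_U^\pi\|^2\le2W^2C\tau_{j+1}$. Therefore $\|\Delta^\pi_{B^c}\|\le(W+1)\epsilon$ with probability at least $1-\frac13\operatorname{gap}(l_j)$.

The hypotheses of Lemma 3 thus hold with $l=l_j$ and with $C_1\epsilon$ in place of $\epsilon$, where $C_1$ depends only on $C$ and $W$. This gives (10) with $L=\infty$, $|B|\le l_J$ and error $\sqrt{3C_1\epsilon}$. Since $\epsilon$ is arbitrary, Lemma 4 yields $\mathcal E\ge F(\kappa)$.

### B.3 Upper bound on the exponent

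If $\kappa=\infty$, then $F(\kappa)=D^*$ by Lemma 2(iii), and (4) applies. Otherwise fix a finite $\theta>\kappa$. By the definition of $\kappa$, there are $r,s$ and $t_j\to\infty$ with
$$(P^r\otimes Q^s)(M>t_j)\ge e^{-\theta t_j}.$$
Fix $R,S$ carried by some $\mathcal X_L$, with $L<\infty$ and $I(R,S)<\infty$. Put $h=\mu_R-\mu_S$ and take $b>\|h\|$. Since the sample sizes have bounded gaps, we can choose $N=N_j$ with $t_j/N\to b$. Let $B$ index the first $r$ points of the first sample and the first $s$ points of the second. Consider two independent events.

- $E_1$ is the event that $M(z_B)>t_j$ and $\sum_B\sigma(z_i)\le CN$. Because $\lambda>0$, it has probability at least $\frac12e^{-\theta t_j}$ for a large constant $C$ and all large $j$.
- $E_2$ is the event that all other points lie in $\mathcal X_L$ and $\|\Delta_{B^c}-h\|\le N^{-1/4}$. Under $(R,S)$ its probability tends to one, by Chebyshev's inequality. By Lemma 1, its probability under $(P,Q)$ is at least $e^{-NI(R,S)-o(N)}$.

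On $E_1\cap E_2$ we have $\|\Delta_B\|,\|\Delta_B^\pi\|\le WC$. By (11), $\langle h,\Delta_B\rangle=\sum_Bw_ih(z_i)=o(1)$. By (2), $\|\Delta^\pi_{B^c}\|\le N^{-1/4}$ with $\pi$-probability $1-o(1)$. So with $\pi$-probability $1-o(1)$, uniformly on $E_1\cap E_2$,
$$\langle\Delta_B,\Delta_{B^c}\rangle=o(1),\qquad\langle\Delta^\pi_B,\Delta^\pi_{B^c}\rangle=o(1).\tag{12}$$
Combining (9) and (12), with probability $1-o(1)$,
$$\|\Delta^\pi\|^2-\|\Delta\|^2\ge N^{-2}G(z_B,\xi)-\|h\|^2-o(1).$$
On $E_1$, the event $G(z_B,\xi)\ge t_j^2$ has probability at least $\alpha+\operatorname{gap}(r+s)$. Since $b>\|h\|$, the test accepts on $E_1\cap E_2$ for all large $j$. Hence
$$\mathcal E\le I(R,S)+\theta b .$$
Let $b\downarrow\|h\|$ and $\theta\downarrow\kappa$, and take the infimum over $R,S$. Lemma 2(i) gives $\mathcal E\le F(\kappa)$.

The optimality criterion follows from Lemma 2(ii) and (iii). ∎

## C Proof of Theorem 3

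Bounded kernels are covered by Theorem 1, so let $k$ be unbounded.

**(a) and (b).** Choose points $u_0,u_0'$ with $\sigma(u_0)<\sigma(u_0')$. Choose $u_1,u_2,\dots$ so that $\sigma_j=\sigma(u_j)$ is strictly increasing and exceeds $\sigma(u_0')+j$. Let $T$ be the probability measure whose mass at $u_j$, $j\ge1$, is proportional to $\exp(-\lambda_0\sigma_j-\sqrt{\sigma_j})$. For $0<\eta<1$ set
$$P=(1-\eta)\delta_{u_0}+\eta T,\qquad Q=(1-\eta)\delta_{u_0'}+\eta T .$$
Then $\lambda=\lambda_0$, all moments of $\sigma$ are finite, and $D^*=-\log\eta$ by (3).

Put $a=1/(c\bar c)$. By the central limit theorem there is $l=l(c,\alpha)$ with
$$\mathbf P\big(|\xi_1+\dots+\xi_l|\ge a+2\big)>\alpha .$$
Let $r=\lfloor cl\rfloor$ and $s=l-r$, so that $|r/c-s/\bar c|\le a$.

Fix $L\ge\sigma(u_0')$ and choose $N=N_j$ with $\sigma_j/N\to3L$. Suppose that the first $r$ points of the first sample and the first $s$ points of the second all equal $u_j$, and that the other points lie in $\mathcal X_L$. Since $\sum_i|w_i|=2$, the other points contribute a vector of norm at most $2L$ to both $\Delta$ and $\Delta^\pi$. Thus
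$$\|\Delta\|\le3La+2L+o(1),$$
whereas, with probability greater than $\alpha$ for large $j$,
$$\|\Delta^\pi\|\ge3L(a+2)-2L-o(1)=3La+4L-o(1).$$
The test therefore accepts. As $P(\mathcal X_L)=Q(\mathcal X_L)$, the probability of this configuration gives
$$\mathcal E\le3Ll\lambda_0-\log P(\mathcal X_L).$$

For (a), take $L=\sigma(u_0')$ and let $\eta\to0$. The right side stays bounded while $D^*\to\infty$. For (b), take $\lambda_0=0$ and let $L\to\infty$.

**(c).** The kernel $\tilde k$ has the bounded feature map $(1,\phi)/\tilde\sigma$, with values in the separable space $\mathbb R\oplus\mathcal H$. Suppose that $R$ and $S$ have the same mean feature. Then the measures $\tilde\sigma^{-1}R$ and $\tilde\sigma^{-1}S$ have the same total mass. After normalization they lie in $\mathcal P_k$ and have the same embedding. By B1 they coincide, so $R=S$. Hence $\tilde k$ satisfies B1, and Theorem 1 applies. ∎

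## D Proof of Theorem 4

Here $c=1/2$ and $|w_i|=2/N$. We take $\alpha$ regular until the last paragraph.

### D.1 Half-spaces

We use the classical half-space representation of Euclidean distance [1, 11]. Let $v$ be uniform on the unit sphere, with first coordinate $v_1$. For $t>0$ let $H_{v,t}=\{z:\langle z,v\rangle>t\}$. Put $a_d=2/\mathbf E|v_1|$ and $\nu=a_d\,dv\,dt$, where $dv$ is the uniform probability measure. Integrating over $t$ and pairing $v$ with $-v$ gives
$$k(x,y)=\int1_H(x)1_H(y)\,d\nu .\tag{13}$$
So $z\mapsto(1_H(z))_H$ is a feature map into $L^2(\nu)$.

For $g\in L^1(\nu)\cap L^2(\nu)$, the function $z\mapsto\int g\,1_H(z)\,d\nu$ is bounded and belongs to $\mathcal H$. If two probability measures agree on all these functions, they agree on $\nu$-almost every half-space. Almost all of their one-dimensional projections then coincide, and so do their characteristic functions. Thus bounded functions in $\mathcal H$ separate probability measures. In particular B1 holds, and $F(\infty)=D^*$ for all $P,Q$ by Lemma 2(iii).

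For nonzero $x,y$, write $\hat x=x/|x|$ and $\hat y=y/|y|$. Besides $0\le k(x,y)\le\min(|x|,|y|)$, we need
$$k(x,y)\ge\tfrac18\min(|x|,|y|)\,|\hat x+\hat y|^2,\qquad k(x,y)\ge\min(|x|,|y|)\big(1-\tfrac12|\hat x-\hat y|\big).\tag{14}$$
The first bound follows from the identity $k(x,y)=(|x||y|+\langle x,y\rangle)/(|x|+|y|+|x-y|)$. The second follows from $|x-y|\le|y|-|x|+|x||\hat x-\hat y|$, valid for $|x|\le|y|$.

### D.2 A bound on extreme points

**Lemma 5.** *Let $\chi>0$. There are an integer $l_0\ge1$, constants $b,C_0>0$, and functions $\psi_P,\psi_Q\ge0$ having a finite exponential moment under $P$ and $Q$ respectively, with the following property.*

*Take any points $x_1,\dots,x_r,y_1,\dots,y_s$, pooled as $(z_i)$, with ordered norms $\rho_1\ge\rho_2\ge\cdots$. Put*
$$V=\max_{i,j}\sqrt{k(x_i,y_j)}+\sum_i\psi_P(x_i)+\sum_j\psi_Q(y_j).$$
*Let $\eta_i$ be random signs with $\mathbf E(\sum_{i\in A}\eta_i)^2\le2|A|$ for all $A$. Then, with probability at least $1-\alpha$,*
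$$\Big\|\sum_i\eta_i\phi(z_i)\Big\|^2-\Big\|\sum_i\phi(x_i)-\sum_j\phi(y_j)\Big\|^2\le C_0V^2-b\sum_{i>l_0}i\rho_i .\tag{15}$$
*Here $\rho_i=0$ for $i>r+s$, and an empty maximum is $0$.*

*Proof.* Let $p_0=\mathbf P(v_1>1/2)>0$. Choose $\zeta>0$ with $\mathbf P(0<v_1\le\zeta)\le p_0^2/48$. Set $b=a_dp_0^2/24$ and $l_0=\lceil2a_d/(b\alpha)\rceil$.

*The functions $\psi_P,\psi_Q$.* Let
$$\Gamma_{v,t}=\{z:\langle z,v\rangle>\max(t,\zeta|z|)\}\subset H_{v,t}.$$
For $x,y\in\Gamma_{v,t}$ we have $|\hat x+\hat y|\ge2\zeta$, so $k(x,y)\ge\zeta^2t/2$ by (14). Hence $P(\Gamma_{v,t})Q(\Gamma_{v,t})\le(P\otimes Q)(k\ge\zeta^2t/2)$. Since $\chi>0$, there are $C',b'>0$ with
$$\min\{P(\Gamma_{v,t}),Q(\Gamma_{v,t})\}\le C'e^{-b'\sqrt t}\quad\text{for all }v,t.$$
Define
$$\psi_P(x)^2=\nu\{(v,t):x\in\Gamma_{v,t},\ P(\Gamma_{v,t})\le Q(\Gamma_{v,t})\},$$
and define $\psi_Q$ by exchanging $P$ and $Q$. The set $\{t\le t_0\}$ has $\nu$-measure $a_dt_0$. Markov's inequality and Fubini's theorem therefore give
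$$P(\psi_P^2>a_dt_0+1)\le a_d\int_{t_0}^\infty C'e^{-b'\sqrt t}\,dt .$$
So $\psi_P$ has a finite exponential moment, and so does $\psi_Q$.

*Decomposition.* For a set $H$, let $X_H$ and $Y_H$ count the $x_i$ and the $y_j$ in $H$, and let $Z_H=\sum_{i:z_i\in H}\eta_i$. By (13), the left side of (15) equals
$$\int\big(Z_H^2-(X_H-Y_H)^2\big)\,d\nu .$$
Let $N_t=\#\{i:|z_i|>t\}$ and $\rho=\rho_{l_0+1}$, and put
$$\Sigma=\int_0^\rho N_t^2\,dt=\sum_{i,j}\min(\rho_i,\rho_j,\rho)\ge\sum_{i>l_0}i\rho_i .$$

*The region $t\ge\rho$.* These half-spaces contain only points of norm greater than $\rho$, and there are at most $l_0$ such points. The integrand is at most $4X_HY_H$. By (13), this region contributes at most $l_0^2V^2$.

*The random term on $t<\rho$.* Here $N_t>l_0$, so
$$\mathbf E\int_{t<\rho}Z_H^2\,d\nu\le2a_d\int_0^\rho N_t\,dt\le\frac{2a_d\Sigma}{l_0}\le\alpha b\Sigma .$$
With probability at least $1-\alpha$, this integral is therefore at most $b\Sigma$.

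*The observed term on $t<\rho$.* Let $O_H$ count the points in $H\setminus\Gamma$. Then
$$X_H+Y_H=|X_H-Y_H|+2\min(X_H,Y_H)\le|X_H-Y_H|+2O_H+2\min(X_\Gamma,Y_\Gamma),$$
and hence
$$(X_H+Y_H)^2\le3(X_H-Y_H)^2+12\,O_H^2+12\min(X_\Gamma,Y_\Gamma)^2.\tag{16}$$

A point with $|z|>2t$ lies in $H_{v,t}$ with $v$-probability at least $p_0$. By Jensen's inequality,
$$\int_{t<\rho}(X_H+Y_H)^2d\nu\ge a_dp_0^2\int_0^\rho N_{2t}^2\,dt\ge\tfrac12a_dp_0^2\Sigma=12b\Sigma .$$
A point of $H\setminus\Gamma$ has $|z|>t$ and $0<\langle\hat z,v\rangle\le\zeta$. Since $O_H^2\le N_tO_H$, the choice of $\zeta$ gives
$$12\int_{t<\rho}O_H^2\,d\nu\le\tfrac14a_dp_0^2\Sigma=6b\Sigma .$$
Finally, bound $\min(X_\Gamma,Y_\Gamma)$ by $X_\Gamma$ where $P(\Gamma)\le Q(\Gamma)$, and by $Y_\Gamma$ elsewhere. Minkowski's inequality shows that its $L^2(\nu)$ norm is at most $V$. Integrating (16) now gives
$$\int_{t<\rho}(X_H-Y_H)^2d\nu\ge2b\Sigma-4V^2.$$

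Adding the three contributions proves (15) with $C_0=l_0^2+4$. ∎

By the Cauchy–Schwarz inequality, there are $\theta_0>0$ and $C_1<\infty$, independent of $r$ and $s$, such that under $P^r\otimes Q^s$,
$$\mathbf Ee^{\theta_0V}\le\big(1+rs\,\mathbf Ee^{2\theta_0\sqrt{k(x,y)}}\big)^{1/2}\big(Pe^{2\theta_0\psi_P}\big)^{r/2}\big(Qe^{2\theta_0\psi_Q}\big)^{s/2}\le C_1^{\,r+s}.\tag{17}$$

### D.3 The masking index

We establish four facts about $\kappa$.

1. **$\kappa\le\chi/4$.** For $r=s=1$, $G$ equals $16k(x,y)$ or $0$, each with probability $1/2$. Since $\alpha<1/2$, we get $M=4\sqrt{k(x,y)}$.

2. **If $\chi=\infty$, then $\kappa=\infty$.** Since $k\ge0$, we have $G\le16\sum_{i,j}k(x_i,y_j)$. So $M\le4\sqrt{rs}\,\max_{i,j}\sqrt{k(x_i,y_j)}$, which has all exponential moments.

3. **If $\chi>0$, then $\kappa>0$.** Lemma 5 with $\eta_i=\xi_i/2$ gives $M\le2\sqrt{C_0}\,V$. Now apply (17).

4. **Under the hypothesis of (c), $\kappa=\lambda/2=\chi/4$.** By (5) and Fact 1, it suffices to show that $\chi\le2\lambda$ when $\lambda<\infty$.

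   Let $T$ be the measure with density $\min(p,q)$, and let $0<\epsilon<1$. Outside a large ball, $\min(p,q)\ge e^{-\epsilon\sigma}\max(p,q)$. As $\epsilon$ is arbitrary, $Te^{\theta\sigma}=\infty$ for every $\theta>\lambda$. So for every $\theta>\lambda$ there are arbitrarily large $t$ with $T(\sigma>t)\ge e^{-\theta t}$.

   Divide the sphere into $J$ cells of diameter at most $2\epsilon$. For one of the cells, the points with $\sigma>t$ and direction in that cell have $T$-mass at least $e^{-\theta t}/J$. By (14),
   $$(P\otimes Q)\big(k\ge(1-\epsilon)t^2\big)\ge e^{-2\theta t}/J^2 .$$
   Hence $\chi\le2\theta/\sqrt{1-\epsilon}$. Let $\theta\downarrow\lambda$ and $\epsilon\downarrow0$.

### D.4 The exponent

**Upper bound.** If $\kappa=\infty$, use (4) and $F(\infty)=D^*$. Otherwise repeat Appendix B.3, omitting the condition $\sum_B\sigma(z_i)\le CN$ from $E_1$. That condition was used only to obtain (9) and (12). Now (9) is exact because $n=m$. Also, $0\le k(x,y)\le L^2$ whenever $x\in\mathcal X_L$, so on $E_2$ both inner products in (12) are at most $4L^2|B|/N$ in absolute value. Therefore $\mathcal E\le F(\kappa)$ for all $P,Q$.

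**Lower bound.** If $\chi=0$, then $\kappa=0$ and there is nothing to prove. Let $\chi>0$ and fix $K,\epsilon,L_0>0$.

By (17), the full sample has $V\le C_2N$ outside an event of probability $e^{-KN}$, for a suitable $C_2$. Apply Lemma 5 with $\eta_i=nw_{\pi(i)}$. These signs are centered and negatively correlated, so they satisfy its hypothesis. If the test accepts, the left side of (15) is nonnegative with probability greater than $\alpha$. The right side is then nonnegative, so
$$\sum_{i>l_0}i\rho_i\le CN^2,\qquad C=C_0C_2^2/b.\tag{18}$$

Let $J=\lceil C/\epsilon\rceil$. Starting from $l_0$, choose integers $l_0<l_1<\dots<l_J$ with
$$Cl_j/l_{j+1}\le\epsilon,\qquad 8C/(\epsilon\, l_{j+1})\le\tfrac13\operatorname{gap}(l_j).$$
By (18), some $j<J$ satisfies $\sum_{l_j<i\le l_{j+1}}i\rho_i\le\epsilon N^2$. Let $B$ index the $l_j$ points of largest norm, $A$ the next $l_{j+1}-l_j$ points, and $U$ the rest. Then $\sum_U|z_i|\le CN^2/l_{j+1}$. From $0\le k(x,y)\le\min(|x|,|y|)$ and (2), we obtain
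$$|\langle\Delta_B,\Delta_{B^c}\rangle|,\ |\langle\Delta^\pi_B,\Delta^\pi_{B^c}\rangle|\le\frac{4l_j}{N^2}\sum_{i>l_j}\rho_i\le8\epsilon,$$
$$\|\Delta_A^\pi\|^2\le\frac8{N^2}\sum_{l_j<i\le l_{j+1}}i\rho_i\le8\epsilon,\qquad\mathbf E_\pi\|\Delta_U^\pi\|^2\le\frac{8C}{l_{j+1}} .$$
With probability at least $1-\frac13\operatorname{gap}(l_j)$ we have $\|\Delta_U^\pi\|^2\le\epsilon$, and then $\|\Delta^\pi\|^2\le\|\Delta_B^\pi\|^2+34\epsilon$. Lemma 3 gives
$$\|\Delta_{B^c}\|\le M(z_B)/N+\sqrt{102\epsilon}.\tag{19}$$

It remains to truncate the points outside $B$. Let $N'_t=\#\{i\notin B:|z_i|>t\}$. By (18),
$$\int_0^\infty (N'_t)^2\,dt=\sum_{i,i'\notin B}\min(|z_i|,|z_{i'}|)\le2CN^2 .$$
Since $N'_t$ is nonincreasing, $\int_{\tau/2}^{\tau}(N'_t)^2dt\ge\tau(N'_\tau)^2/2$. So one of the radii $\tau=2^iL_0^2$, $1\le i\le J$, satisfies $\tau(N'_\tau)^2\le4\epsilon N^2$.

Restriction to $\{t\le\tau\}$ is an orthogonal projection in $L^2(\nu)$. It fixes the feature of every point with $|z|\le\tau$, and it maps every feature to a vector of norm at most $\sqrt{a_d\tau}$. Therefore
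$$\Big\|\sum_{i\notin B,\ |z_i|\le\tau}w_i\phi(z_i)\Big\|\le\|\Delta_{B^c}\|+\frac2NN'_\tau\sqrt{a_d\tau}\le\|\Delta_{B^c}\|+4\sqrt{a_d\epsilon}.$$
Together with (19), this is (10) with $|B|\le l_J$, with $L=\sqrt\tau$ in a fixed finite subset of $[L_0,\infty)$, and with an error of order $\sqrt\epsilon$. Lemma 4 gives $\mathcal E\ge F(\kappa)$. Hence $\mathcal E=F(\kappa)$.

### D.5 Parts (a)–(c)

**(a)** If $\chi=0$, then $\mathcal E=F(0)=0$ by Fact 1. If $\chi>0$, then $\kappa>0$ by Fact 3. Choose a bounded $f\in\mathcal H$ with $Pf>Qf$. The derivative of $t\mapsto\Lambda(tf)$ at $0$ is $Pf-Qf>0$, so $F(\kappa)>0$.

**(b)** If $\chi=\infty$, then $\mathcal E=F(\infty)=D^*$ by Fact 2. Let $\chi<\infty$. If $\mathcal E=D^*$, then Lemma 2(ii) and Fact 1 give $\|\log\frac{dP}{dQ}\|_k\le4\kappa\le\chi$. Conversely, suppose that $\|\log\frac{dP}{dQ}\|_k\le\chi$. By (11), which needs only B2, the hypothesis of (c) holds. Then $\kappa=\chi/4$ by Fact 4, and Lemma 2(ii) gives $\mathcal E=D^*$.

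**(c)** This follows from Fact 4 and Lemma 2(i).

Finally, $\mathcal E$ is nondecreasing in $\alpha$, while the conditions and values in (a)–(c) do not depend on $\alpha$. Every level in $(0,1/2)$ lies between two regular levels in that interval. So (a)–(c) hold for all $\alpha\in(0,1/2)$. ∎
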